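# DELAY-FREE FEEDBACK MATCHES CONTROLLERS WITH MEMORY IN DELAY-INDEPENDENT INPUT-TO-STATE STABILIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonlinear systems with unknown time-varying state delays and a disturbance that acts on every state equation. Suppose that one causal controller achieves input-to-state stability with the same gain for all delay bounds, and that the size of its output is bounded by a fading function of the past state. The controller may have unlimited memory. We prove that a static feedback of the current state then achieves global stabilization in the sample-and-hold sense, with an arbitrarily small loss of gain. The proof rests on a small-gain condition with transients, which is shown to be necessary and sufficient. The conclusion can fail if the controller is allowed to depend on the delay bound. For linear plants with unconstrained input, the feedback can be chosen globally Lipschitz.

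## 1. Introduction

Small-gain arguments [9] and Razumikhin functions [17] are the main tools for designing feedback that does not depend on the delays of a nonlinear plant. Control Lyapunov-Razumikhin functions were introduced in [7], and related designs can be found in [8,11,15]; see [2] for a survey. Karafyllis and Jiang [10] extended the small-gain method by allowing its inequalities to fail during a transient period. With this extension they stabilized an uncertain delayed chemostat by a *delay-free* feedback, which stores no past measurement and uses no bound on the delay.

Their result raises a general question. The state of a delay system is a history, and the necessary and sufficient conditions of [11] involve functionals of that history. A controller with memory knows which past states can still act on the plant, and it can wait for a harmful one to expire. A delay-free feedback has neither this information nor a clock. Is anything lost by giving up memory?

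We answer this question for systems of the form

$$\dot x(t)=f\big(x(t),w(t),d(t),u(t)\big)+\psi(x(t))\,v(t),\qquad w(t)=\big(x(t-\tau_1(t)),\dots,x(t-\tau_m(t))\big). \tag{1.1}$$

Here $u$ is the control, $d$ is a bounded uncertainty, $v\in\mathbb R^n$ is a disturbance with a positive weight $\psi$, and the $\tau_i$ are unknown measurable delays. No triangular, affine or monotone structure is assumed. The uncertain growth rate of [10], which lies between the extreme values of a function over the recent past, has this form with $m=2$.

Suppose that a causal controller, independent of the delay bound, achieves Input-to-State Stability (ISS) with a delay-independent gain. Suppose also that its output obeys a fading bound in terms of the past state. We obtain two conclusions.

- A single static feedback $u=k(x)$ stabilizes (1.1) globally in the sample-and-hold sense, with an arbitrarily small loss of gain. Neither $k$ nor the admissible sampling period depends on the delays (Theorem 2.6).
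- The system satisfies a pointwise small-gain condition with transients. This condition is also sufficient, and $k$ is constructed from it (Theorems 2.4 and 2.5).

Thus, for this problem, design by small gain and transients loses nothing against any such controller. The same is not true of design by Razumikhin functions (Example 3.1). Memory can help when the delay bound is known (Example 3.2). The chemostat theorem of [10] is not a special case of our results: with positive mortality, its overshoot in logarithmic coordinates grows with the delay. See [12] for later work on that model.

For systems without delay, the passage from open-loop controllability to sample-and-hold feedback is due to Clarke, Ledyaev, Sontag and Subbotin [3]. For linear $\ell^1$ problems, the sufficiency of static nonlinear feedback is due to Shamma [16]. Converse Razumikhin-type results for systems without control appear in [4,6], and nested sets were used for asynchronous iterations in [18]. We know of no earlier result that removes the memory of a controller for a general nonlinear delay system.

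The proof borrows three ideas: ordered patches [1], extremal aiming [14], and the recursive splitting behind memoryless strategies in Rabin games [5,13,19]. The link with those games is that a bounded delay cannot keep presenting a state that is never revisited. No theorem from these works is assumed.

Section 2 states the main results, and Section 3 gives the two examples. Section 4 treats linear plants, and Section 5 concludes. The main proofs are in Appendix A.

**Notations**

* $K_\infty$ and $KL$ are the usual classes of comparison functions.
* $|x|$ is the Euclidean norm, and $B[\varrho]$ is the closed ball of radius $\varrho$ about $0$.
* For $Z\subset\mathbb R^n$, $|Z|:=\sup_{x\in Z}|x|$, with $|\emptyset|:=0$. For a signal, $\|v\|:=\sup_t|v(t)|$.
* "$\tau\le r$" means that all components of $\tau$ are at most $r$. The components $w_i$ of $w$ are called the *delayed states*.
* Intervals of indices consist of integers.

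## 2. Main Results

In (1.1), $d$ takes values in a compact set $D$, and $u$ takes values in a closed subset $U$ of a Euclidean space, with $0\in U$. The map $f$ is continuous, is Lipschitz in $(x,w)$ on bounded sets, and satisfies $f(0,0,d,0)=0$. The weight $\psi:\mathbb R^n\to(0,+\infty)$ is locally Lipschitz. The signal $\nu=(\tau,d,v)$ is Borel measurable and locally bounded, with $\tau\ge0$. Initial histories $x_0$ are bounded and continuous on $(-\infty,0]$.

**Definition 2.1:** *Let $S>0$. A **controller** assigns to each $\nu$ with bounded delays and $\|v\|\le S$ a right-continuous control $u$ and a corresponding solution $x$ on $[0,+\infty)$ with $x_0=0$. If two signals agree on $[0,t)$, then the assigned pairs $(x,u)$ agree on $[0,t]$.*

This includes continuous functional feedback, dynamic compensators and sampled-data controllers. The controller may even be told the past delays and disturbances.

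We say that (1.1) is **stabilizable with memory, with gain $\gamma\in K_\infty$**, if there is $\chi\in KL$ such that, for every $S,\varepsilon>0$, some controller satisfies the following hypotheses.

**(H1)** *There is $R$ such that $|x(t)|\le R$ for all $t$ and all $\nu$.*

**(H2)** *For all $t$ and all $\nu$,*
$$|u(t)|\le\mu(t):=\sup_{\theta\ge0}\chi\big(|x(t-\theta)|,\theta\big).$$

**(H3)** *For every $r\ge0$ there is $T$ with the following property. For every $\nu$, every $s\ge0$ and every interval on which $\tau\le r$ and $|v|\le s$, the times in that interval at which $|x(t)|>\gamma(s)+\varepsilon$ form a set of measure at most $T$.*

**Discussion of the hypotheses:** The controller may depend on $S$ and $\varepsilon$, but not on $r$. Only solutions starting from rest are involved.

Hypotheses (H1) and (H3) hold if a time-invariant functional feedback gives, for every delay bound $r$, the usual estimate
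$$|x(t)|\le\beta_r(\|x_0\|,t)+\gamma(\|v\|),\qquad\beta_r\in KL.$$
Indeed, $R=\gamma(S)$ works in (H1), and (H3) follows by restarting the estimate at the beginning of the interval.

Hypothesis (H2) restricts the size of the control, not the information used to compute it. It holds for feedback with a finite window that is bounded on bounded sets and continuous and zero at zero. It also holds for compensators that are ISS as systems driven by $x$ and have a continuous output vanishing at zero. The weight $\psi$ may be arbitrarily small, but its positivity is used in the proof.

A continuous static stabilizer need not exist even without delays. We therefore follow [3] and implement feedback by sampling:
$$u(t)=k(x(t_i))\quad\text{for }t\in[t_i,t_{i+1}),\qquad 0=t_0<t_1<\cdots,\quad t_i\to+\infty. \tag{2.1}$$

**Definition 2.2:** *A map $k:\mathbb R^n\to U$ is a **delay-free stabilizer with gain $\gamma$** if there are $\alpha,\sigma\in K_\infty$ with $|k(x)|\le\alpha(|x|)$ and the following property. For every $R,\varepsilon>0$ there is $h>0$ such that all solutions of (1.1), (2.1) with $\|x_0\|,\|v\|\le R$ and $t_{i+1}-t_i\le h$ exist for all $t\ge0$ and satisfy:*

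**(P1)** *$|x(t)|\le\sigma(\max\{\|x_0\|,\|v\|\})+\varepsilon$ for all $t\ge0$, whatever the delays.*

**(P2)** *For every $r$ there is $T=T(r,R,\varepsilon)$ such that, if $\tau\le r$ and $|v|\le s$ on $[t',t'')$, then $|x(t)|\le\sigma(s)+\varepsilon$ on $[t'+T,t'')$. Moreover, the times in $[t',t'')$ at which $|x(t)|>\gamma(s)+\varepsilon$ form a set of measure at most $T$.*

**(P3)** *If $t-\tau_i(t)\to+\infty$ for all $i$, then $\limsup|x(t)|\le\gamma(\limsup|v(t)|)+\varepsilon$.*

We next introduce the small-gain condition. Fix $\alpha,\delta\in K_\infty$. For $x\ne0$, $p\in\mathbb R^n$ and a compact set $W\subset\mathbb R^n$, define
$$\Phi(x,p,W):=\inf_{u\in U,\ |u|<\alpha(|x|)}\ \max_{w\in W^m,\ d\in D}\ p\cdot f(x,w,d,u)\;+\;\psi(x)\,\delta(|W|)\,|p|, \tag{2.2}$$
with $\Phi:=-\infty$ if $W$ is empty. The function $\Phi$ is non-decreasing in $W$ and positively homogeneous in $p$.

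**Definition 2.3:** *Let $L_j$, $j\in\mathbb Z$, be compact neighborhoods of $0$ with*
$$L_j=L_{j-1}\cup\{g_j\le0\},\qquad g_j\in C^1(\mathbb R^n).$$
*Assume that $|L_j|\to0$ as $j\to-\infty$, and that every bounded set lies in some $L_j$. Let $E_j$ be the closure of $L_j\setminus L_{j-1}$. We say that $L_c$ is **held against** $W$ if*
$$\Phi(x,\nabla g_j(x),W)<0\quad\text{for all }j\le c\text{ and }x\in E_j\cap\partial L_c.$$
*The sets $L_j$ form a **control small-gain chain with margin $\delta$** if, for some $\alpha\in K_\infty$ and some strictly increasing sequence $(j_l)_{l\in\mathbb Z}$ of **major** indices, the following conditions hold.*

**(G1)** *$L_{j_l}$ is held against $L_{j_{l+1}}$ for every $l$.*

**(G2)** *If $j_l<a<b\le j_{l+1}$, then some $L_c$ with $a\le c<b$ is held against $E_a\cup\dots\cup E_b$.*

**(G3)** *$\Phi(x,\nabla g_j(x),E_j)<0$ for all $j$ and all $x\in E_j$.*

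**Discussion of the conditions:** Condition (G1) is a small-gain condition: the state can be kept in a set smaller than the one containing the delayed states. Conditions (G2) and (G3) govern the transient that brings it there. They need only hold after the history has entered the indicated sets. No trajectories appear in the definition, and different inequalities may be satisfied by different controls.

**Theorem 2.4 (Sufficiency):** *If (1.1) has a control small-gain chain with margin $\delta$, then it has a delay-free stabilizer with gain $\delta^{-1}$. This stabilizer is constant on each piece of a locally finite Borel partition of $\mathbb R^n\setminus\{0\}$.*

**Theorem 2.5 (Necessity):** *If (1.1) is stabilizable with memory, with gain $\gamma$, then for every $\lambda>1$ it has a control small-gain chain whose margin satisfies $\delta^{-1}(s)=\lambda\gamma(\lambda s)$.*

**Theorem 2.6 (Elimination of Memory):** *The following statements are equivalent.*

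*(a) System (1.1) is stabilizable with memory in the sense of (H1-3).*

*(b) System (1.1) has a control small-gain chain.*

*(c) System (1.1) has a delay-free stabilizer.*

*If (a) holds with gain $\gamma$, then (c) holds with gain $s\mapsto\lambda\gamma(\lambda s)$ for every $\lambda>1$. If (c) holds with gain $\gamma$, then so does (a).*

**Proof:** By Theorems 2.4 and 2.5, only the last assertion remains. Implement $k$ with a sufficiently small constant sampling period, at most $1$. This is a controller. Properties (P1) and (P2) give (H1) and (H3), and (H2) holds with $\chi(s,\theta)=e^{1-\theta}\alpha(s)$. ◁

**Remark:** Statement (c) gives more than (a) asks for. One feedback serves all accuracies and all initial histories, its overshoot bound is independent of the delays, and it tolerates unbounded delays. If only linear gains $\gamma(s)=gs$ are considered, the infimum of the achievable $g$ is the same with and without memory.

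## 3. Examples and Discussions

The first example shows that a Razumikhin function cannot replace the chain in Theorem 2.6.

**Example 3.1:** Let $U=\{0\}$ and
$$\dot x=-x+2\varphi(x)\zeta(w)+v,\qquad x\in\mathbb R.$$
The functions $\varphi,\zeta$ are Lipschitz with values in $[0,1]$. They vanish outside $[1/2,3/2]$ and $[-1/4,1/4]$ respectively, and $\varphi(1)=\zeta(0)=1$.

Let $\tau\le r$ and $|v|\le s\le1/4$. The half-line $x\le1/2$ is invariant, and on it $\dot x=-x+v$. If $x$ stays above $1/2$ for time $r$, then $\zeta(w)=0$ from then on, so $x$ reaches $1/2$ in bounded time. For $s>1/4$ we have the ultimate bound $s+2\le9s$. Hence (H1-3) hold with $\gamma(s)=9s$.

Suppose that a positive definite $C^1$ function $V$ satisfied $V'(x)f(x,w)<0$ whenever $x\ne0$ and $V(w)\le V(x)$. Since $f(1,0)=1$ and $f(1,1)=-1$, we would have both $V'(1)<0$ and $V'(1)>0$. So no such function exists. ◁

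The second example shows that memory can be indispensable when the delay bound is known.

**Example 3.2:** Let $n=2$, $m=1$, $U=[0,1]$ and $\psi\equiv1$. In polar coordinates, let $f$ be given by
$$\dot\varrho=-\varrho+2\varphi(\varrho)\big(1-G(\theta)N(w)\big),\qquad\dot\theta=\varphi(\varrho)\big(\tfrac12-u\Psi(\theta)\big).$$
The functions below are Lipschitz, with values in $[0,1]$.

- $\varphi$ vanishes outside $[1,3]$, increases on $[1,3/2]$, and equals $1$ on $[3/2,5/2]$.
- $G=1$ for $|\theta|\le\pi/4$, and $G=0$ for $\pi/3\le|\theta|\le\pi$.
- $\Psi(\pi)=1$, and $\Psi$ vanishes outside the sector $|\theta-\pi|<\pi/4$.
- $N=0$ at the point $x^\circ$ with $(\varrho,\theta)=(2,\pi/2)$, and $N=1$ outside $\Sigma:=\{\varrho\ge1,\ |\theta-\pi/2|\le\pi/8\}$.
- $K=1$ on $\Sigma$, and $K$ vanishes outside the sector $|\theta-\pi/2|<\pi/6$.

*A controller that knows $r$ succeeds.* Put
$$u(t)=\min\{1,|x(t)|\}\max_{t-r\le t'\le t}K(x(t')). \tag{3.1}$$
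Let $\tau\le r$ and $|v|\le s\le1/20$. The unit disc is invariant, and in it $\dot x=-x+v$. We show that it is reached in bounded time.

After a bounded time $\varrho\le5/2$. If then $\varphi(\varrho)\le1/4$ at some instant, $\varrho$ decreases to $1$ at a definite rate. So assume that $\varphi(\varrho)>1/4$ throughout. Then $3/40\le\dot\theta\le11/20$ wherever $u\Psi=0$. Since $u$ vanishes after time $r$ in the support of $\Psi$, each turn takes bounded time.

After leaving $\Sigma$, the state cannot pass $\theta=\pi$ for time $r$, because $u=1$. Hence $N(w)=1$ during its next passage through $|\theta|\le\pi/4$. This passage lasts more than $2$ time units, during which $\dot\varrho\le-\varrho+1/20$. The state therefore enters the disc.

For $s>1/20$ we have the ultimate bound $s+2\le41s$. Thus (3.1) satisfies (H1), (H2), and (H3) for the given $r$, with $\gamma(s)=41s$.

*No controller that is independent of $r$ succeeds.* Apply any delay-free feedback, with $x_0\equiv x^\circ$ and $v=0$. Where $G(\theta)=0$, put $\tau=0$. Elsewhere let $t-\tau(t)$ be the latest time at which the angle was $\pi/2$. Then $G(\theta)N(w)\equiv0$, so $\varrho\equiv2$. Every passage through $\{G>0\}$ is followed by a visit to $x^\circ$, so $t-\tau(t)\to+\infty$. This violates (P3). By Theorem 2.6, the system is not stabilizable with memory in the sense of (H1-3), for any gain.

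Finally, replace the window in (3.1) by $[t/2,t]$. The same argument shows that this single controller gives $\limsup|x|\le41\|v\|$ for all bounded delays. Hence it matters in (H3) that $T$ does not depend on the position of the interval. ◁

## 4. Application to Linear Plants

Consider the plant
$$\dot x(t)=Ax(t)+\sum_{i=1}^mA_ix(t-\tau_i(t))+Bu(t)+v(t) \tag{4.1}$$
with unconstrained input. Here convexity removes the need for transients and sampling, and boundedness replaces (H2) and (H3). The notions of history and continuation are defined in Step 3 of the proof of Theorem 2.5.

**Theorem 4.1:** *Suppose that a controller for (4.1), with $S=1$, keeps $|x|\le R$ and keeps $u$ bounded, uniformly over all signals. Let $R'>R$. Then there are a norm $V$, of class $C^1$ away from $0$, with $|x|\le R'V(x)$, and a globally Lipschitz, positively homogeneous feedback $k$ such that*
$$\nabla V(x)\cdot\Big(Ax+\sum_iA_iw_i+Bk(x)+v\Big)<0\quad\text{if }x\ne0\text{ and }V(w_i),|v|\le V(x). \tag{4.2}$$
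*Under $u(t)=k(x(t))$ we have $V(x(t))\le\max\{\sup V(x_0),\|v\|\}$ for all delays. If $t-\tau_i(t)\to+\infty$ for all $i$, then $\limsup|x|\le R'\limsup|v|$.*

**Proof:** Let $\eta>0$ be small and put $a:=|A|+\sum|A_i|$. Partition $B[R]$ into finitely many sets of diameter at most $\eta$. Choose a history $\omega_0$ whose trajectory meets the largest possible number of them. Let $Q$ be the closure of the set of end states of its continuations. By maximality, each point of $Q$ is within $\eta$ of a state reached during $\omega_0$. Put $H(p):=\max_{x\in Q}p\cdot x$.

If $|p|=1$, $B'p=0$ and $x\in Q$ maximizes $p\cdot x$, then
$$p\cdot Ax+\sum_iH(A_i'p)+1\le a\eta. \tag{4.3}$$
Suppose not. From a continuation ending very near $x$, apply $v=p$, and let the $i$-th delay point to a state of $\omega_0$ within $\eta$ of a maximizer of $(A_i'p)\cdot w$ on $Q$. The speed is uniformly bounded, so $p\cdot x(t)$ increases at a fixed rate for a fixed time. It then exceeds $H(p)$, a contradiction. By linearity, (4.3) also holds at the maximizers in the convex hull $\operatorname{co}Q$.

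The set $\Lambda:=\frac12(\operatorname{co}Q-\operatorname{co}Q)+B[\eta]$ is a symmetric convex body in $B[R+\eta]$ with $C^1$ boundary. A boundary point with outer unit normal $p$ has the form $x=\frac12(x_+-x_-)+\eta p$, where $x_\pm$ maximizes $\pm p\cdot x$ on $\operatorname{co}Q$. Put $s:=1-(2a+1)\eta>0$. At each such $x$ there is $u$ with
$$p\cdot(Ax+Bu)+\sum_i\max_{w\in\Lambda}p\cdot A_iw+s<0.$$
If $B'p=0$, this follows by averaging (4.3) for $p$ and $-p$. Otherwise it is immediate.

A partition of unity gives a Lipschitz choice $u=k(x)$ on $\partial\Lambda$. Extend $k$ homogeneously, and let $V$ be the norm that equals $s$ on $\partial\Lambda$. Then (4.2) holds, and $|x|\le R'V(x)$ for small $\eta$.

By compactness and homogeneity, there is $c>0$ such that $\dot V\le-cV(x)$ whenever $V(w_i),|v|\le(1+c)V(x)$. This gives the bound on $V(x(t))$. Suppose that $t-\tau_i(t)\to+\infty$ and $\limsup V(x(t))>\limsup|v|$. Then $V$ eventually decreases at a definite rate above some level smaller than its upper limit, which is impossible. ◁

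## 5. Conclusions

For system (1.1), every controller with memory that satisfies (H1-3) can be replaced by a static delay-free feedback in the sample-and-hold sense, at an arbitrarily small cost in gain. Such a feedback exists exactly when a small-gain condition with transients holds. Knowledge of the delay bound can change the answer.

The proof uses a disturbance in every state equation, measurable delays, and the fading bound (H2). We have not treated delay-dependent gains, partial measurements or delays in the control.

## Appendix A-Proofs of Theorem 2.4 and Theorem 2.5

**Proof of Theorem 2.4:** The proof has four steps.

<u>Step 1:</u> We attach to every $c\in\mathbb Z$ a set $W_c$ against which $L_c$ is held.

For $c=j_l$ put $W_c:=L_{j_{l+1}}$. For the other indices, start from the interval $[j_l+1,j_{l+1}]$. Given an interval $[a,b]$ with $a<b$, choose $c$ by (G2), put $W_c:=E_a\cup\dots\cup E_b$, and continue with $[a,c]$ and $[c+1,b]$.

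Every interval $[a,b]$ with $a<b$ now has a *dominant* index $c\in[a,b-1]$, meaning that $W_c$ contains $E_a,\dots,E_b$ and $W_a,\dots,W_{b-1}$. If $[a,b-1]$ contains major indices, take the largest one; in this case $W_c\supset L_b$. Otherwise take the index in $[a,b-1]$ that was chosen first.

<u>Step 2:</u> We define the feedback.

For $z\in E_j$, let $e(z)$ be the least $e\ge j$ with $z\in\operatorname{int}L_e$. If $e(z)=j$, put $W(z):=E_j$. Otherwise put $W(z):=W_c$, where $c$ is dominant for $[j,e(z)]$, and note that $z\in\partial L_c$. In both cases
$$\Phi(z,\nabla g_j(z),W(z))<0,\qquad W(z)\supset E_j,\qquad W(z)\supset W_{c'}\ \text{ for }j\le c'<e(z).$$

By continuity there are $u_z\in U$ and $\eta_z>0$ with the following properties. The ball $|x-z|\le2\eta_z$ lies in $L_{e(z)}$. On this ball $|u_z|<\alpha(|x|)$, and
$$\nabla g_j(x)\cdot\big(f(x,w,d,u_z)+\psi(x)v\big)\le-\eta_z \tag{A.1}$$
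whenever $d\in D$, $|v|\le\delta(|W(z)|)$, and all $w_i$ are within $\eta_z$ of $W(z)$.

Cover $E_j$ by finitely many balls $|x-z|<\eta_z$. For $x\in L_j\setminus L_{j-1}$, put $k(x):=u_z$, using the first of these balls that contains $x$. Put $k(0):=0$.

<u>Step 3:</u> We examine one sampling interval and prove (P1).

Let $\varrho_l$ be the largest radius with $B[\varrho_l]\subset L_{j_l}$, and let $\varrho'_l:=\min\{\varrho_l,\delta(\varrho_l)\}$. These numbers are positive and tend to $+\infty$ with $l$. Hence there is $\sigma\in K_\infty$ with
$$\sigma(s)\ge|L_{j_{l+1}}|\quad\text{whenever }\varrho'_l<s.$$

Fix $R,\varepsilon>0$. Choose major indices $j_-<j_+$ such that $|L_{j_-}|\le\varepsilon/2$ and the number $\varrho'_l$ belonging to $j_+$ is at least $R$. Choose $j_*<j_-$ with $L_{j_*}\subset\operatorname{int}L_{j_-}$. Let $\eta>0$ be smaller than $1$, than $\varepsilon/2$, than the distance from $L_{j_*}$ to the complement of $L_{j_-}$, and than the finitely many $\eta_z$ used for $j_*<j\le j_+$.

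Choose $h$ so small that, if the trajectory lies in $L_{j_+}$ up to time $t_i$, the state moves less than $\eta$ on $[t_i,t_{i+1}]$. This requires only a bound on the right-hand side of (1.1) near $L_{j_+}$, so $h$ does not depend on the delays. For such a trajectory and $t\in[t_i,t_{i+1}]$, two facts hold.

**(A)** Let $j_-\le c\le j_+$ and $x(t_i)\in L_c$. If on $[t_i,t)$ the delayed states are within $\eta$ of $W_c$ and $|v|\le\delta(|W_c|)$, then $x(t)\in L_c$.

**(B)** Let $j_-<j\le j_+$ and $x(t_i)\in L_j\setminus L_{j-1}$. If on $[t_i,t)$ the delayed states are within $\eta$ of $E_j$ and $|v|\le\delta(|E_j|)$, then $g_j(x)$ decreases there at rate at least $\eta$.

Fact (B) follows from (A.1). Fact (A) is clear if $x(t_i)\in L_{j_*}$. Otherwise $x(t_i)\in L_j\setminus L_{j-1}$ with $j_*<j\le c$, and some $u_z$ is applied. If $e(z)\le c$, the state stays in a ball contained in $L_c$. If $e(z)>c$, then $W(z)\supset W_c$, so (A.1) keeps $g_j\le0$.

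Let $s:=\max\{\|x_0\|,\|v\|\}$, and let $j_l\ge j_-$ be the least major index with $\varrho'_l\ge s$. By (A) and induction on $i$, the solution exists for all time and stays in $L_{j_l}\subset L_{j_+}$. Either $j_l=j_-$ or $|L_{j_l}|\le\sigma(s)$. This proves (P1).

<u>Step 4:</u> We prove (P2) and (P3).

Let $V_i$ be the least $j\ge j_-$ with $x(t_i)\in L_j$. Put $Y_{a,b}:=E_a\cup\dots\cup E_b$ for $a>j_-$, and $Y_{j_-,b}:=L_b$. If $c$ is dominant for $[a,b]$, then $W_c\supset Y_{a,b}$.

Given $s$, call $j$ *active* if $j>j_-$ and $\delta(|E_j|)\ge s$. On a sampling interval for which $V_i$ is not active, $|x|\le\delta^{-1}(s)+\varepsilon$.

Consider a run of consecutive sampling intervals with $V_i\in[a,b]$, $\tau\le r$ and $|v|\le s$. We show, by induction on $b-a$, that the intervals with active $V_i$ have total length bounded independently of the run and of $s$.

We may assume that $[a,b]$ contains an active index, so that $s\le\delta(|Y_{a,b}|)$. After the first $r+h$ time units, all delayed states are within $\eta$ of $Y_{a,b}$. If $a=b$, then (B) bounds the remaining length, since $g_a$ is bounded on $E_a$. If $a<b$, let $c$ be dominant. By (A), $V_i$ cannot pass from $[a,c]$ to $[c+1,b]$. The rest of the run thus consists of a run in $[c+1,b]$ followed by a run in $[a,c]$, and the induction hypothesis applies.

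Taking $[a,b]=[j_-,j_+]$ gives the second assertion of (P2). For the first, suppose that the state and the delayed states remain in $L_{j_{l+1}}$, where $j_l\ge j_-$ and $s\le\varrho'_l$. Every value of $V_i$ above $j_l$ is active, so a sample falls in $L_{j_l}$ within bounded time. By (A) the state stays there, and after time $r$ the delayed states lie there too. Repeat this argument, starting from $L_{j_+}$. It ends either in $L_{j_-}$ or in a set $L_{j_{l+1}}$ with $\varrho'_l<s$. In both cases $|x|\le\sigma(s)+\varepsilon$.

For (P3), let $a:=\liminf V_i$ and $b:=\limsup V_i$. Eventually the state and the delayed states are within $\eta$ of $Y_{a,b}$. If $b=j_-$, we are done. Otherwise, the inequality $\limsup|v|<\delta(|Y_{a,b}|)$ would contradict (B) if $a=b$, and (A) for the dominant index if $a<b$. Hence $|Y_{a,b}|\le\delta^{-1}(\limsup|v|)$, which gives (P3). ◁

**Proof of Theorem 2.5:** Fix $\lambda>1$ and put
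$$\vartheta:=1-\lambda^{-1},\qquad\delta_0(\varrho):=\gamma^{-1}(\varrho/\lambda),\qquad\delta(\varrho):=\lambda^{-1}\delta_0(\varrho/\lambda).$$
Then $\delta^{-1}(s)=\lambda^2\gamma(\lambda s)$. Since $\lambda$ is arbitrary and a margin can always be decreased, it suffices to construct a chain with this margin.

The chain will be built by adding small balls one at a time. The controller is used only to find the order in which they are added.

<u>Step 1:</u> We choose the balls, independently of the controller.

Put $\tilde f:=f/\psi$ and
$$F(\varrho):=\max\{|\tilde f(x,w,d,u)|:\ |x|,|w_i|\le\varrho,\ d\in D,\ u\in U,\ |u|\le\chi(\varrho,0)\}.$$
Since $F(\varrho)\to0$ as $\varrho\to0$, there is $\iota\in K_\infty$ with
$$\iota(q)\le q,\qquad F(8\iota(q))\le\delta_0(q)/2. \tag{A.2}$$
For $q>0$ define
$$\hat q:=4\iota^{-1}(q),\qquad A(q):=\{x:\iota(q)/4\le|x|\le4q\},$$
$$M(q):=\big(F(\hat q)+\delta_0(q)\big)\max_{B[\hat q]}\psi,\qquad\kappa(q):=\tfrac\vartheta2\,\delta_0(\iota(q))\min_{B[\hat q]}\psi\le M(q).$$
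Choose $\eta(q)>0$ as follows: on the compact set defining $F(\hat q)$, the map $\tilde f$ changes by at most $\frac\vartheta2\delta_0(\iota(q))$ when each of $x,w_i,u$ changes by at most $\eta(q)$. We take $\eta$ locally bounded away from zero. Choose $\alpha\in K_\infty$ with $\alpha(|x|)>\chi(\hat q,0)$ for all $q$ and all $x\in A(q)$.

A compact subset of $\mathbb R^n\setminus\{0\}$ meets $A(q)$ only for $q$ in a compact subset of $(0,+\infty)$. We can therefore make the following choices, in order and for all $q$ at once.

1. A positive radial function $\rho$ on $\mathbb R^n\setminus\{0\}$ with $\rho(x)\le\vartheta|x|/8$. On $A(q)$ it is at most $\eta(q)/2$ and has Lipschitz constant at most $\kappa(q)/(8M(q))$. A partition of unity in $|x|$ with small positive coefficients provides it.
2. A function $h$ whose values are powers of $2$, locally bounded away from zero, with $h(x)\le\kappa(q)\rho(x)/(16M(q)^2)$ on $A(q)$.
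3. A locally finite partition of $\mathbb R^n\setminus\{0\}$ into half-open cubes, called *cells*, with $\operatorname{diam}C\le\kappa(q)h(x)/8$ whenever $C$ meets $A(q)$ and $x\in A(q)$.

Let $y_C$ be the center of $C$. Put $\rho_C:=\rho(y_C)$ and $h_C:=h(y_C)$, and let $O_C$ be the closed ball of radius $\rho_C$ about $y_C$. Taking $q=|y_C|$ gives $\operatorname{diam}C\le\rho_C/128$, so $C\subset O_C$. Moreover,
$$|x|\le(1+\vartheta/2)|x'|\quad\text{for }x,x'\in O_C,\qquad 1+\vartheta/2\le\min\{\lambda,3/2\}. \tag{A.3}$$

For a set $\mathcal P$ of cells, let $\Omega(\mathcal P)$ be the closure of the union of their balls. We say that $\mathcal P$ *resists* $W$ if $\Phi(x,x-y_C,W)<0$ whenever $C\in\mathcal P$ and $x\in O_C\cap\partial\Omega(\mathcal P)$.

<u>Step 2:</u> We reduce the theorem to a finite construction.

Call a pair $\mathcal P\subsetneq\mathcal Q$ a *link of size $q$* if the following conditions hold.

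**(L0)** $\mathcal P$ contains every cell that meets $B[\iota(q)]$, and $q\le|\Omega(\mathcal Q)|\le2q$.

**(L1)** $\mathcal P$ resists $\Omega(\mathcal Q)$.

**(L2)** The finitely many cells of $\mathcal Q\setminus\mathcal P$ can be listed as $C_1,\dots,C_J$ so that, with $\mathcal P_c:=\mathcal P\cup\{C_1,\dots,C_c\}$:

- for $1\le a<b\le J$, some $\mathcal P_c$ with $a\le c<b$ resists $O_{C_a}\cup\dots\cup O_{C_b}$;
- $\Phi(x,x-y_{C_j},O_{C_j})<0$ for all $j$ and all $x\in O_{C_j}\setminus\operatorname{int}\Omega(\mathcal P_{j-1})$.

It suffices to find, for every $q_*\in(0,1/2)$, a finite sequence of consecutive links from a set with $|\Omega|\le2q_*$ to a set with $|\Omega|\ge1/q_*$.

To see this, note that (L0) leaves only finitely many links with size in a given compact subinterval of $(0,+\infty)$. Each set belongs to only finitely many links, and only finitely many links satisfy $|\Omega(\mathcal P)|\le1<|\Omega(\mathcal Q)|$. Every sequence above contains a link of the latter type. The number of links on each side of it tends to infinity as $q_*\to0$.

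A diagonal argument therefore gives a two-sided infinite sequence of consecutive links. Their sizes tend to $0$ at one end and to $+\infty$ at the other. Concatenating the lists in (L2) enumerates all cells as $C_j$, $j\in\mathbb Z$. Put
$$g_j(x):=|x-y_{C_j}|^2-\rho_{C_j}^2,\qquad L_j:=\Omega(\{C_i:i\le j\}).$$
Take the ends of the links as major indices. Since $E_j\subset O_{C_j}\setminus\operatorname{int}L_{j-1}$, conditions (L0-2) show that these sets form a control small-gain chain.

<u>Step 3:</u> We prove a splitting property of the controller.

Fix $q_*$, and choose $\bar q$ with $\iota(\iota(\bar q))\ge1/q_*$. Put
$$\varrho_0:=\iota(q_*)/4,\qquad\varepsilon_0:=\vartheta\varrho_0/8,\qquad S:=\delta_0(\bar q)+2F(2\bar q).$$
Take a controller for $S$ and $\varepsilon_0$, with bound $R$. By (H1) and (H2), its solutions have uniformly bounded speed.

Choose a power of two $h_*$, and call its non-negative multiples *clock times*. Put $\ell:=Sh_*\max_{B[8\bar q]}\psi$. Partition $B[R]$ into finitely many *microcells*, each lying in one cell or in $\{|x|<\varrho_0\}$. Take $h_*$ and the microcells so small that:

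- the state moves at most $\varepsilon_0$ in time $h_*$, microcells have diameter at most $\varepsilon_0$, and $\ell\le\varrho_0$;
- each cell $C$ meeting $\{\varrho_0\le|x|\le2\bar q\}$ contains a ball of radius $\ell$ and has $h_C\ge h_*$;
- $\ell$ plus the diameter of any microcell is at most $\eta(q)$ for all $q\in[q_*,\bar q]$.

A *history* $\omega$ is the restriction of a signal with $\|v\|\le S$ to an interval $[0,t_\omega)$. It determines $x$ and $u$ on $[0,t_\omega]$, and we say that it *ends at* $x(t_\omega)$. A *continuation* is a history that extends it. A history has *visited* a set if the state was in that set at some clock time.

A *region* is a finite disjoint union $Z$ of *parts*, with $|Z|\ge\varrho_0$. Each part has a *duration*. We use two kinds of regions.

- In the first kind, the parts are microcells, with duration $h_*$.
- In the second kind, the parts are non-empty sets $C\cap Q$, with duration $h_C$. Here $Q\subset B[\bar q]$ is a fixed union of microcells, and $C$ is a cell disjoint from $B[\varrho_0]$.

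Put $s(Z):=\delta_0(\min\{|Z|,\bar q\})$. Let $\omega$ end at a clock time and have visited every part of $Z$. A continuation is *$Z$-admissible* if, at every added time $t$:

- $|v(t)|\le s(Z)$;
- for each $i$ there is a part of $Z$ such that $t-\tau_i(t)$ is the latest clock time, not after $t$, at which the state was in that part.

If $\omega$ ends in a part of $Z$, a *$Z$-step* is a $Z$-admissible continuation by the duration of that part. Such steps always exist.

Let $P$ be disjoint from $Z$. A *$(Z,P)$-family* is a sequence $\mathcal F_0\supset\mathcal F_1\supset\cdots$ of non-empty sets of histories with two properties.

- Every member ends in $Z$ at a clock time and has visited all parts of $Z$.
- Every $Z$-step from a member of $\mathcal F_{N+1}$ either ends in $P$ or gives a member of $\mathcal F_N$.

The *support* of the family is the union of those parts in which, for every $N$, some member of $\mathcal F_N$ ends. It is non-empty. After shifting the index, we may and do assume that all members end in the support.

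**Claim 1:** *Let $(\mathcal F_N)$ be a $(Z,P)$-family. If $Z$ has one part, then for every $N$ some $Z$-step from a member of $\mathcal F_N$ ends in $P$. If $Z$ has several parts, there is a $(Z,P)$-family $\mathcal F'_N\subset\mathcal F_N$ whose support is a proper subset of $Z$.*

**Proof of Claim 1:** By (A.3) or the size of the microcells, $Z$ has a part $\Pi^*$ on which $|x|\ge(1-\vartheta/2)|Z|$. Also, $\gamma(s(Z))\le(1-\vartheta)|Z|$. After each visit to $\Pi^*$, the norm of the state therefore exceeds $\gamma(s(Z))+\varepsilon_0$ for a whole clock period. By (H3), for each $r$ there is a bound on the number of visits to $\Pi^*$ during successive $Z$-steps with $\tau\le r$.

Suppose that $Z$ has one part and the assertion fails. Then arbitrarily many successive steps can be taken, all ending in $\Pi^*$. Their delays are at most the duration of $\Pi^*$. This contradicts the bound.

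Now let $Z$ have several parts. For a part $\Pi$, let $\mathcal F_N^\Pi$ consist of the members of $\mathcal F_N$ from which $\Pi$ cannot be reached by at most $N$ successive $Z$-steps, all ending in $Z$. Zero steps are allowed. If for some $\Pi$ all these sets are non-empty, they form a $(Z,P)$-family whose support omits $\Pi$.

Otherwise there is $N_0$ such that every part can be reached within $N_0$ steps from every member of $\mathcal F_{N_0}$. Starting in $\mathcal F_N$ with $N$ large, we can then tour all the parts, in a fixed order, as many times as we wish. The length of a tour is bounded independently of $N$. After the first tour the delays are at most twice this bound, since they always point to latest visits. Every tour visits $\Pi^*$, which is again a contradiction. ◁

<u>Step 4:</u> We construct a decreasing sequence of regions of the first kind.

Apply $\tau=0$ and a constant $v$ of norm $S$. Until the state leaves $B[2\bar q]$ we have $|\tilde f|\le S/2$, so it does leave. We obtain a history that has visited a point of norm greater than $\bar q$. Among its continuations ending at clock times, choose one that has visited the largest number of microcells, and let $Q_0$ be their union. By maximality, all further continuations end in $Q_0$ at clock times. Taking these as $\mathcal F_N^0$ for every $N$ gives a $(Q_0,\emptyset)$-family, and $|Q_0|>\bar q$.

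Suppose that a $(Q_i,\emptyset)$-family $\mathcal F^i$ is given, with $q_i:=|Q_i|\ge q_*$. During its steps, $|x|\le2q_i$. Hence the inequality
$$\mu(t_\omega)\le\chi(2q_i,0) \tag{A.4}$$
is preserved by these steps. By (H1), it holds after a fixed number of them. The members satisfying (A.4) therefore form a $(Q_i,\emptyset)$-family.

Since $P=\emptyset$, Claim 1 shows that $Q_i$ has several parts. It also gives a $(Q_i,\emptyset)$-family $\mathcal F^{i+1}$ that satisfies (A.4) and has support $Q_{i+1}\subsetneq Q_i$.

**Claim 2:** *Let $q:=\min\{q_i,\bar q\}$. Every $y\in B[2\iota(q)]$ is at distance less than $\ell$ from a point of $Q_{i+1}$.*

**Proof of Claim 2:** Start from a member of $\mathcal F_N^{i+1}$ with $N$ large. Use $Q_i$-steps in which all delays point to the latest clock time.

First take $v=0$. By (H3), $|x|$ exceeds $2\varepsilon_0$ during only a bounded number of periods. Hence, within a bounded number of steps, the state spends so long in $B[2\varepsilon_0]\subset B[\iota(q)]$ that $\mu\le\chi(8\iota(q),0)$.

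From then on, at each clock time with $|y-x|\ge\ell$, put $p:=(y-x)/|y-x|$ and apply $v=\delta_0(q)p$ for one period. While $|x|\le8\iota(q)$, inequality (A.2) gives $|\tilde f|\le\delta_0(q)/2$. The displacement since the start of the period therefore has the form
$$\beta(p+e),\qquad|e|\le\tfrac12,\qquad\beta=\delta_0(q)\int\psi(x)\,dt\le\ell.$$
So the distance to $y$ drops by at least $\beta/2$. In particular $|x|\le5\iota(q)$ throughout, and each period gives a definite decrease. After a bounded number of steps $|y-x|<\ell$. For $N$ large, this state lies in $Q_{i+1}$. ◁

In particular,
$$q_{i+1}:=|Q_{i+1}|\ge\iota(\min\{q_i,\bar q\}). \tag{A.5}$$
Thus $Q_{i+1}$ is a region. Its steps are $Q_i$-steps, so $\mathcal F^{i+1}$ is also a $(Q_{i+1},\emptyset)$-family. We continue until $q_i<q_*$. This happens, because there are finitely many microcells.

<u>Step 5:</u> We convert properties of histories into pointwise inequalities.

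**Claim 3:** *Let $q\in[q_*,\bar q]$, let $O_C\subset A(q)$, and let $Z$ be a region with $\iota(q)\le|Z|\le q$. Let $\omega$ end in $C$ at a clock time, have visited all parts of $Z$, and satisfy $\mu(t_\omega)\le\chi(\hat q,0)$. Write $M,\kappa,\eta$ for the values at $q$.*

*(i) Every $Z$-admissible continuation by time $h_C$ stays in $O_C$ and ends in a cell $C'$ with*
$$|y_{C'}-y_C|\le2Mh_C\le\rho_C/8,\qquad\rho_{C'}\ge\rho_C-\kappa h_C/4\ge7\rho_C/8. \tag{A.6}$$

*(ii) Suppose that all these cells $C'$ belong to $\mathcal P$. Let $W$ be compact, with $|W|\le(1+\vartheta/2)|Z|$. Suppose that, for each $w\in W$, some part of $Z$ lies entirely within $\eta$ of $w$. Then $\Phi(x,x-y_C,W)<0$ at every $x\in O_C$ such that $|x-y_C|\ge\rho_C/2$ and $x\notin\operatorname{int}O_{C'}$ for all $C'\in\mathcal P\setminus\{C\}$.*

**Proof of Claim 3:** While the state is in $O_C$, we have $|u|\le\chi(\hat q,0)$ and $|\dot x|\le M$. Since $Mh_C\le\rho_C/16$, it stays there. Both $C$ and $C'$ have diameter at most $\kappa h_C/8$. This bounds $|y_{C'}-y_C|$ and shows that $y_{C'}\in A(q)$. The Lipschitz bound on $\rho$ completes (i).

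For (ii), put $p:=(x-y_C)/|x-y_C|$ and suppose that $\Phi(x,p,W)\ge0$. Then for each $u\in U$ with $|u|\le\chi(\hat q,0)$ there are $w\in W^m$ and $d\in D$ with
$$p\cdot\tilde f(x,w,d,u)\ge-\delta(|W|)\ge-s(Z)/\lambda. \tag{A.7}$$

Consider the $Z$-admissible continuations whose final time $t\le t_\omega+h_C$ satisfies
$$p\cdot\big(x(t)-x(t_\omega)\big)\ge\kappa(t-t_\omega).$$
Order them by extension. A totally ordered subset has a countable cofinal subset. Its union is an upper bound, by causality and continuity of the state. By Zorn's lemma there is a maximal continuation.

Suppose that its final time $t$ is less than $t_\omega+h_C$. The value $u(t)$ is already determined. Choose $w,d$ for this value by (A.7). Continue with this $d$, with $v=s(Z)p$, and with delays pointing to parts within $\eta$ of the $w_i$. By right-continuity, the control stays within $\eta$ of $u(t)$ for a short time. The state is within $2\rho_C\le\eta$ of $x$. During that time,
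$$p\cdot\dot x\ge\psi\,\Big(\vartheta s(Z)-\tfrac\vartheta2\delta_0(\iota(q))\Big)\ge\kappa.$$
This contradicts maximality.

The maximal continuation therefore lasts for time $h_C$. It ends in a cell $C'\in\mathcal P$, and $\xi:=y_{C'}-y_C$ satisfies $p\cdot\xi\ge3\kappa h_C/4$. Hence
$$|x-y_{C'}|\le|x-y_C|-p\cdot\xi+\frac{|\xi|^2}{2|x-y_C|}\le|x-y_C|-\frac{3\kappa h_C}4+\frac{4M^2h_C^2}{\rho_C}\le|x-y_C|-\frac{\kappa h_C}2.$$
Thus $C'\ne C$, and (A.6) gives $x\in\operatorname{int}O_{C'}$. This is a contradiction. ◁

<u>Step 6:</u> We construct the links.

Let $\mathcal Q_i$ be the set of cells that meet $Q_i\cup B[\varrho_0]$. Consider an index $i$ with $q_{i-1}\le\bar q$ and $q:=q_i\ge q_*$. By (A.5), $2q_{i-1}\le\hat q$. By (A.4), all members of $\mathcal F^i$ and $\mathcal F^{i+1}$ then satisfy $\mu(t_\omega)\le\chi(\hat q,0)$. We show that either $\mathcal Q_{i+1}=\mathcal Q_i$, or this pair is a link of size $q$.

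*Condition (L0).* A cell meeting $B[\iota(q)]$ lies in $B[2\iota(q)]$. Either it meets $B[\varrho_0]$, or it contains a ball of radius $\ell$ and so meets $Q_{i+1}$ by Claim 2. In both cases it belongs to $\mathcal Q_{i+1}$. By (A.3),
$$q\le|\Omega(\mathcal Q_i)|\le(1+\vartheta/2)q.$$
We also note the following consequence of (A.3). If $C\in\mathcal Q_i$ and $O_C$ contains a point of norm at least $\iota(q)$, then $O_C\subset A(q)$ and $C$ is disjoint from $B[\varrho_0]$. In that case $C\cap Q_i$ is a non-empty union of microcells.

*Condition (L1).* Let $C\in\mathcal Q_{i+1}$ and $x\in O_C\cap\partial\Omega(\mathcal Q_{i+1})$. Then $|x|\ge\iota(q)$, so $C$ contains a microcell of $Q_{i+1}$. Choose a member of $\mathcal F_N^{i+1}$ ending in it, with $N=h_C/h_*$. All its $Q_i$-admissible continuations by time $h_C$ end in $Q_{i+1}$.

Each $w\in\Omega(\mathcal Q_i)$ has a microcell of $Q_i$ within distance $\eta(q)$. For $|w|\le\iota(q)$ this follows from Claim 2. For the other points it follows from the preceding note and $2\rho\le\eta(q)$. Claim 3, with $Z=Q_i$ and $W=\Omega(\mathcal Q_i)$, now gives (L1).

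*Condition (L2).* Let $Z$ be the region with parts $C\cap Q_i$, for $C\in\mathcal Q_i\setminus\mathcal Q_{i+1}$. Put $P:=Q_i\setminus Z$ and $\mathcal P:=\mathcal Q_{i+1}$. Let $N_0$ be the largest ratio $h_C/h_*$ for these cells.

The latest visit to $C\cap Q_i$ is also the latest visit to one of its microcells. So a $Z$-step from a member of $\mathcal F_{N_0}^i$ is a succession of at most $N_0$ $Q_i$-steps. Consequently, the members of $\mathcal F^i_{NN_0}$ that end in $Z$, for $N=0,1,\dots$, form a $(Z,P)$-family with support $Z$.

Write $O(Z)$ for the union of the balls of the cells belonging to the parts of $Z$. The triple $(Z,P,\mathcal P)$ has three properties:

- there is a $(Z,P)$-family with support $Z$;
- the cells of $\mathcal P$ cover $P\setminus\{0\}$;
- $\mathcal P$ resists $O(Z)$.

We split such triples recursively. Every region that occurs satisfies $\iota(q)\le|Z|\le q$, and $W=O(Z)$ meets the requirements of Claim 3.

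Suppose that $Z$ has several parts. Claim 1 gives a subfamily with support $Z'\subsetneq Z$. Let $\mathcal P'$ be $\mathcal P$ together with the cells of $Z'$. Then $\mathcal P'$ resists $O(Z)$. For a cell of $Z'$ this follows from Claim 3, because every $Z$-step from a member of $\mathcal F'_1$ ends in $P\cup Z'$. For a cell $C\in\mathcal P$ it follows from the inclusion $O_C\cap\partial\Omega(\mathcal P')\subset\partial\Omega(\mathcal P)$.

Both triples
$$(Z',P,\mathcal P)\qquad\text{and}\qquad(Z\setminus Z',\,P\cup Z',\,\mathcal P')$$
again have the three properties. For the first, use the subfamily. For the second, use the members of the original family that end in $Z\setminus Z'$. List the cells of $Z'$ before those of $Z\setminus Z'$, and continue.

The recursion ends with regions having one part $C\cap Q_i$. At that point, $\mathcal P$ consists of $\mathcal Q_{i+1}$ and the cells listed before $C$. By Claim 1, some step ends in a cell $C'\in\mathcal P$. By (A.6), the interior of $O_{C'}$ contains the closed ball of radius $\rho_C/2$ about $y_C$. Hence every $x\in O_C\setminus\operatorname{int}\Omega(\mathcal P)$ has $|x-y_C|>\rho_C/2$. Claim 3, applied to $\mathcal P\cup\{C\}$, gives $\Phi(x,x-y_C,O_C)<0$. This is the second requirement of (L2).

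For the first requirement, let $a<b$. Take the smallest region in the recursion that contains the parts numbered $a,\dots,b$. It is split at some $c$ with $a\le c<b$, and the corresponding set $\mathcal P'=\mathcal P_c$ resists $O(Z)\supset O_{C_a}\cup\dots\cup O_{C_b}$.

Finally, let $i$ be the first index with $q_{i-1}\le\bar q$. Two applications of (A.5) give $q_i\ge\iota(\iota(\bar q))\ge1/q_*$. The last set of the descent satisfies $|\Omega|\le2q_*$. After repetitions are deleted, the sets $\mathcal Q_i,\mathcal Q_{i+1},\dots$, read backwards, form the sequence of links required in Step 2. ◁
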